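# The Exact Cost of Error-Feedback Compression and the Optimal Split of a Communication Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—How should workers with unequal data volumes share one uplink? Existing rules, including the two-thirds-power rule of DAGC, minimize upper bounds on the error. We compute the error itself, with sharp asymptotic constants, for unmodified distributed SGD with error feedback on strongly convex problems. In a communication-constrained non-IID regime, we prove that Top-$k$ organizes itself into a hard threshold. For almost every allocation, the workers' errors then add in quadrature, even with exact gradients. This removes a factor of $n$ from the known bounds and yields a two-thirds law in data volume times heterogeneity. For smooth noise and arbitrary compressors, we also determine the exact coefficient of the squared step size in the loss. It is a sum of single-worker terms, and on IID data it yields a square-root law.

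**Index Terms**—Federated Learning, Non-IID, Error Feedback, Data-Aware Gradient Compression

## I. Introduction

Sparsification with error feedback (D-EF-SGD) is a standard way to reduce upstream traffic in federated learning [2], [3]. Each worker transmits only its largest accumulated gradient entries, chosen by rank (Top-$k$) or by a fixed threshold. When the training weights $p_i$ differ, the designer must decide how many entries each worker may send.

Lu et al. [1] posed this problem and proposed DAGC. It uses compression ratios $\delta_i$ roughly proportional to $p_i^{2/3}$, or thresholds $\lambda_i\propto p_i^{-2/3}$. Both rules minimize upper bounds. Their conversion $\lambda\propto1/\delta$ is obtained by requiring the two rules to agree.

The minimizer of an upper bound need not minimize the error. The sharpest general analyses [4]–[6] take the worst case over a class of compressors, and their compression terms do not improve with the number of workers. The underlying question is therefore: *what error does a given allocation actually produce?* It is difficult because the compressors are discontinuous, have memory, and interact through the shared model.

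Our contributions are as follows. Here $\gamma$ is the step size, $d$ is the dimension, and $\zeta_i$ is worker $i$'s gradient at the optimum.

- **Top-$k$ becomes a hard threshold.** In the non-IID regime of Section IV, its cutoff settles at $\lambda_i=\|\zeta_i\|_1/k_i$. The proof uses an entropy that greedy selection dissipates.
- **The exact non-IID error.** For both compressors and almost every allocation, the mean squared error is asymptotic to $\frac{\gamma^2d}{12}\sum_ip_i^2\lambda_i^2$. No independence or symmetry of the noise is needed. The optimal split is $k_i\propto(p_i\|\zeta_i\|_1)^{2/3}$.
- **The exact price of an arbitrary compressor.** Under smooth noise, compression adds $\gamma^2\sum_i\mathcal P_i+O(\gamma^{5/2})$ to the loss, where $\mathcal P_i$ involves only worker $i$'s compressor.
- **The IID law and the crossover.** With isotropic Gaussian noise and IID data, the optimal split is $k_i\propto\sqrt{p_i}$, and Top-$k$ costs asymptotically one sixth as much as Random-$k$. For thresholds, we give the whole transition from IID to non-IID data in closed form.

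## II. Preliminaries

**The optimization problem:** We minimize $f=\sum_{i=1}^np_if_i$ on $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Let $x^*$ be the minimizer and $f^*=f(x^*)$. Put
$$y=x-x^*,\qquad \zeta_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad H=\nabla^2f(x^*).$$
Worker $i$ observes $g_t^i=\nabla f_i(x_t)+\xi_t^i$, where the noise has mean zero given the past.

**Non-uniform D-EF-SGD:** Starting from $e_0^i=0$ and any $x_0$, the algorithm is
$$\Delta_t^i=C_i(e_t^i+g_t^i),\qquad e_{t+1}^i=e_t^i+g_t^i-\Delta_t^i,\qquad x_{t+1}=x_t-\gamma\sum_ip_i\Delta_t^i.\tag{1}$$
For constant vectors $m_i$, put $r=\sum_ip_i(e^i-m_i)$ and $G=\sum_ip_ig^i$. The usual virtual sequence [4] satisfies
$$\tilde y_t:=y_t-\gamma r_t,\qquad \tilde y_{t+1}=\tilde y_t-\gamma G_t.\tag{2}$$

**Gradient compression:** The relative compressor Top-$k$ sends the $k$ entries of largest magnitude. The absolute compressor with threshold $\lambda$ sends all entries of magnitude at least $\lambda$. A worker's *traffic* $k_i$ is its average number of entries per iteration, and $\delta_i=k_i/d$. The budget is $\sum_ik_i=B$.

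**Long-run averages:** Write $\mathsf A[X]=\lim_T\frac1T\sum_{t<T}\mathbb EX_t$, with the limit taken along a free ultrafilter. Our estimates do not depend on the ultrafilter, so they hold for both the upper and the lower limit.

## III. Motivating Examples

Take $d=1$ and $f_i(x)=x^2/2+\zeta_ix$, with $\sum_ip_i\zeta_i=0$. The following values come from Theorems 1 and 2.

**The factor $n$ is a resonance:** Use exact gradients and equal weights. Let a third of the workers have each of the values $\zeta_i=1,\ \sqrt2,\ -1-\sqrt2$. Let $\lambda\to\infty$ and $\gamma\lambda\to0$.

With a common threshold $\lambda$, the system acts as three workers, and $\mathsf A[x^2]\sim\gamma^2\lambda^2/36$. Now multiply the thresholds by generic fixed factors close to one. The traffic barely changes, but the error falls to about $\gamma^2\lambda^2/(12n)$.

**The residual is not the cost:** Let the noise be $N(0,s^2)$, and let worker $i$ transmit independently with probability $\delta_i$. As $\gamma\to0$, compression adds to the loss
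$$\frac{\gamma^2}2\sum_ip_i^2\zeta_i^2\frac{1-\delta_i}{\delta_i^2}+\frac{\gamma^2s^2\|p\|^2}4\sum_ip_i\frac{1-\delta_i}{\delta_i}+O(\gamma^{5/2}).$$
On IID data, the aggregated residual has mean square tending to $s^2\sum_ip_i^2(1-\delta_i)/\delta_i$. For a small budget this is minimized by $\delta_i\propto p_i$, whereas the loss is minimized by $\delta_i\propto\sqrt{p_i}$.

## IV. Theoretical Analysis in Communication-Constrained Non-IID Scenarios

### A. Assumptions

**Assumption 1** (Smoothness and convexity). Each $f_i$ is $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Small budget). We consider a sequence of instances indexed by $\delta\to0$. The quantities $n,p_i,L,\mu,\rho,s$ and a finite set $\mathcal C\subset(0,\infty)$ are fixed, while $d$ may vary.

1. $\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|_\infty$.
2. $\mathbb E\|\xi_t^i\|^2\le ds^2$.
3. $|\zeta_{ij}|\in\mathcal C$ for all $i,j$.
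4. Worker $i$ uses either a threshold $\lambda_i$ or Top-$k_i$. In the second case, define $\lambda_i=\|\zeta_i\|_1/k_i$. In both cases, $\delta\lambda_i\to\ell_i\in(0,\infty)$.
5. $\gamma/\delta\to0$ and $s^2\delta^2/\gamma\to0$.

The noise may vanish or be correlated across workers. Item 5 is the range in which compression dominates the error while the step remains below the scale $\delta/L$ of the relative-compressor bounds in [1], [4].

For thresholds, one may keep a single problem fixed. Item 3 then says only that no $\zeta_{ij}$ is zero. Top-$k$ requires $d\to\infty$, and item 3 is then a real restriction (Remark 3).

### B. The exact error

Define the frequencies $\omega_{ij}=|\zeta_{ij}|/\ell_i$. Call the allocation *non-resonant* if $\omega_{ij}/\omega_{i'j}$ is irrational for every $j$ and all $i\ne i'$. Almost every $(\ell_1,\dots,\ell_n)$ is non-resonant.

**Theorem 1** (Exact error with relative and absolute compressors). *Under Assumptions 1 and 2, the following hold.*

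*(a) A threshold worker has traffic $k_i=(1+o(1))\|\zeta_i\|_1/\lambda_i$. For a Top-$k$ worker, all but a vanishing long-run fraction of the transmitted values have magnitude $(1+o(1))\lambda_i$.*

*(b) For a non-resonant allocation,*
$$\mathsf A\|x-x^*\|^2\sim\frac{\gamma^2d}{12}\sum_ip_i^2\lambda_i^2\sim\frac{\gamma^2d}{12}\sum_i\frac{p_i^2\|\zeta_i\|_1^2}{k_i^2}.\tag{3}$$
*Suppose also that $H$ is diagonal, or that $d$ is fixed and all $nd$ frequencies have pairwise irrational ratios. Then*
$$\mathsf A[f-f^*]\sim\frac{\gamma^2\operatorname{tr}H}{24}\sum_ip_i^2\lambda_i^2.$$

*(c) If $\omega_{1j},\dots,\omega_{nj}$ are merely distinct for every $j$, then $\mathsf A\|x-x^*\|^2$ is eventually at most $C(\log\log(n+2))^2$ times the right side of (3). Here $C$ is an absolute constant.*

**Remark 1.** The compression term in the loss bound of [1] is $O(nL\gamma^2d\sum_ip_i^2\lambda_i^2)$. Since $f-f^*\le\frac L2\|y\|^2$, equation (3) removes its factor $n$. For Top-$k$ with equal weights, comparable ratios and $\|\zeta_i\|\le\zeta$, it gives $O(L\gamma^2\zeta^2/(n\delta^2))$, against $O(L\gamma^2\zeta^2/\delta^2)$ in [4]. Section III shows that the factor $n$ does occur when frequencies coincide.

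### C. The optimal compression ratios

Applying Hölder's inequality to (3) gives the allocation.

**Corollary 1** (Optimal $k_i$ and $\lambda_i$). *Over non-resonant allocations with budget $B$, the infimum of the leading term in (3) is*
$$\frac{\gamma^2d}{12B^2}\Big(\sum_i(p_i\|\zeta_i\|_1)^{2/3}\Big)^3.$$
*It is attained, or approached by arbitrarily small perturbations, at*
$$k_i\propto(p_i\|\zeta_i\|_1)^{2/3},\qquad\lambda_i\propto\|\zeta_i\|_1^{1/3}p_i^{-2/3}.\tag{4}$$

**Remark 2.** DAGC's exponent is thus correct when all $\|\zeta_i\|_1$ are equal. In general, (4) says that $p_i^2\lambda_i^2/k_i$ should be the same for all workers, a condition involving only observable quantities. Since $\sum_ip_i\zeta_i=0$, rule (4) never gives one worker more than half of the budget, however much data it holds.

**Remark 3.** The self-organization of Top-$k$ can fail without item 3. Feed Top-1 the constant input $\zeta_j=(1+1/d)^j$. Cyclic transmission is then an exact orbit, because $(d-u)(1+1/d)^u<d$ for $1\le u<d$. Its transmitted values range over a factor tending to $e$.

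## V. Theoretical Analysis within an Arbitrary Compressor

We now fix the problem and the compressors, and let $\gamma\to0$.

### A. Assumptions

**Assumption 3** (Smooth noise). Given the past, the $g_t^i$ are independent with densities $q_i(x_t,\cdot)$. Every moment of the noise is bounded uniformly in $x$. Each $q_i(x^*,\cdot)$ is continuous and positive. For every $m$, the map $x\mapsto q_i(x,\cdot)$ into $L^1((1+\|g\|)^m\,dg)$ is $C^4$ near $x^*$.

For example, this holds for $f_i\in C^5$ with nondegenerate additive Gaussian noise.

**Assumption 4** (Compressors). Each $C_i$ is measurable, and any randomness it uses is fresh and private. For every $m\ge2$, there are $\kappa<1$ and $b$ such that $\mathbb E\|v-C_i(v)\|^m\le\kappa\|v\|^m+b$.

This includes Top-$k$, Random-$k$, thresholds and the scaled sign.

### B. The exact price of compression

The *frozen chain* of worker $i$ is its residual recursion with the model held at $x^*$. It has a unique stationary law $\pi_i$ (Appendix B), with mean $m_i$ and covariance $V_i$. Starting the chain from $\pi_i$, define
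$$K_i=\sum_{t\ge1}\mathbb E[(e_t^i-m_i)(\xi_0^i)^\top],\qquad J_i=\sum_{t\ge1}\partial_x\mathbb E[e_t^i]\Big|_{x=x^*}.$$
In $J_i$, only the gradient at step $0$ is drawn at $x$. Let $\Sigma$ be the covariance of $G$ at $x^*$, and let $\Omega$ solve $H\Omega+\Omega H=\Sigma$.

**Theorem 2** (Exact price). *Under Assumptions 1, 3 and 4,*
$$\mathsf A[f-f^*]=\mathsf A_{\rm SGD}[f-f^*]+\gamma^2\sum_i\mathcal P_i+O(\gamma^{5/2}),$$
*where $\mathsf A_{\rm SGD}$ refers to the uncompressed method with the same step size, and*
$$\mathcal P_i=\frac{p_i^2}2\operatorname{tr}\big(H(V_i-K_i)\big)+\frac{p_i}2\operatorname{tr}(HJ_i\Omega).\tag{5}$$
*The remainder constant depends on the problem and the compressors.*

The first term measures the fluctuations that a worker injects, and is weighted by $p_i^2$. The second measures its lag in responding to the model, and is weighted by $p_i$.

For the rest of this section, let $\xi^i\sim N(0,s_i^2I)$ and $\bar s^2=\sum_ip_i^2s_i^2$. Then $\Omega=\bar s^2H^{-1}/2$, and differentiating the Gaussian density gives $J_i=K_iH_i/s_i^2$. Hence
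$$\mathcal P_i=\frac{p_i^2}2\operatorname{tr}\big(H(V_i-K_i)\big)+\frac{p_i\bar s^2}{4s_i^2}\operatorname{tr}(K_iH_i).\tag{6}$$
Traffic below refers to the frozen chain. By Lemma 5, the actual traffic differs from it by $O(\sqrt\gamma)$.

### C. The relative compressor on IID data

Call a sparsifier *symmetric* if its choice of entries depends only on their magnitudes and its private randomness, and is equivariant in law under permutations.

**Theorem 3** (Square-root law). *If $\zeta_i=0$, a symmetric sparsifier satisfying Assumption 4 has*
$$\mathcal P_i=\tfrac14\,\bar s^2p_i\operatorname{tr}(H_i)\,\nu_i,\qquad\text{where }\ \nu_i\ge\frac1{6\delta_i}-\frac12.$$
*Random-$k$ has $\nu_i=1/\delta_i-1$. Top-$k$ and the hard threshold both have $\nu_i\sim1/(6\delta_i)$ as $\delta_i\to0$, uniformly in $d$.*

Thus, when $\operatorname{tr}H_i>0$, both greedy compressors are asymptotically optimal in this class. By Cauchy–Schwarz, the best split of a small budget is $\delta_i\propto\sqrt{p_i\operatorname{tr}H_i}$.

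### D. The absolute compressor at every level of heterogeneity

Put $z_{ij}=\zeta_{ij}\lambda_i/s_i^2$ and $\chi(z)=3/z^2-3/\sinh^2z$. Then $\chi(0)=1$ by continuity, and $\chi(z)\to0$ as $|z|\to\infty$.

**Theorem 4** (Conversion from $\lambda$ to $\delta$, and the crossover). *As $(\|\zeta_i\|_\infty+s_i)/\lambda_i\to0$,*
$$k_i\sim\frac{s_i^2}{\lambda_i^2}\sum_jz_{ij}\coth z_{ij},$$
$$\mathcal P_i=\frac{\lambda_i^2}{24}\sum_j\Big[\big(1-\chi(z_{ij})+o(1)\big)p_i^2H_{jj}+\big(\chi(z_{ij})+o(1)\big)\frac{p_i\bar s^2}{s_i^2}(H_i)_{jj}\Big].$$
*The error terms are uniform in the $z_{ij}$.*

**Remark 4.** The conversions $\lambda\propto\delta^{-1/2}$ of [5] and $\lambda\propto\delta^{-1}$ of [1] are the limits $z\to0$ and $|z|\to\infty$ of one formula. The same two limits give the square-root and two-thirds allocations.

## VI. Related Works

**Error feedback:** The closest bounds are those of Stich [4], Sahu et al. [5] and Lu et al. [1]. Berg Thomsen, Taylor and Dieuleveut [6] obtain tight worst-case rates over contractive compressors, independent of $n$, and exhibit cycles under heterogeneity. Bias correction and shared linear compressors can remove the effect of heterogeneity by changing the method [4], [7]. Our optimality statements concern algorithm (1).

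**Step-size expansions:** Expansions of stationary SGD appear in [8]. The Poisson-equation method for Markov noise is established; see [9]. Theorem 2 applies it to the second-order term created by error feedback.

**Threshold rules:** The constant $1/6$ for threshold sampling of one Brownian motion is due to Åström and Bernhardsson [10]. Knight [11] observed that populations of drifting integrate-and-fire units respond without lag.

**Greedy selection:** Top-1 with a constant input is the Reduce-Max rule for bamboo trimming, for which constant-factor bounds are known [12]. Entropy functions for first-in-first-out fluid models go back to Bramson [13]. The particle comparison in Appendix C follows the approach used for Brownian bees [14].

## VII. Conclusion

We determined the asymptotic error of non-uniform D-EF-SGD and derived the allocations that minimize it. Heterogeneity produces sawtooth fluctuations and a two-thirds law. On IID data the cost comes from lag, which gives a square-root law. The results concern long-run error on strongly convex problems. Steps of order $\delta$ or larger, and an explicit formula for Top-$k$ with a continuum of heterogeneity levels, remain open.

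## Appendix

A superscript $+$ denotes the next iteration. For $\gamma\le1/L$, Assumption 1 gives
$$\|\tilde y-\gamma\nabla f(x)\|\le(1-\gamma\mu)\|\tilde y\|+\gamma^2L\|r\|.\tag{7}$$

### A. Proof of Theorem 1

Take $m_i=\frac12\lambda_i\operatorname{sign}\zeta_i$ in (2), and put $\Theta=\gamma\sqrt d/\delta$.

**Lemma 1.** *For small $\delta$, the second moments of $y_t$ and $e_t^i$ are bounded in $t$. Moreover, $\mathsf A\|\tilde y\|^2$, $\gamma^2\mathsf A\|r\|^2$ and $\mathsf A\|y\|^2$ are $O(\Theta^2)=o(d)$.*

*Proof.* Threshold workers satisfy $\|e^i\|^2\le d\lambda_i^2$. For Top-$k$ workers, contraction and Young's inequality give
$$\mathbb E\|e^{i+}\|^2\le(1-\delta_i/2)\,\mathbb E\|e^i\|^2+(2/\delta_i)\,\mathbb E\|\nabla f_i(x)\|^2+ds^2.$$
Let $Y=\mathbb E\|\tilde y\|^2/\Theta^2$, and let $E$ be the sum of $\delta^2\mathbb E\|e^i\|^2/d$ over Top-$k$ workers. By (7),
$$Y^+\le(1-\gamma\mu)Y+C\gamma(1+E),\qquad E^+\le(1-c_0\delta)E+C\delta\big(1+(\gamma/\delta)^2(Y+E)\big).$$
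For a large constant $C_1$ and small $\delta$, the increment of $Y/\gamma+C_1E/\delta$ is at most $C_2-c_2(Y+E)$, with $c_2>0$. Both claims follow. ∎

**Cycles.** Fix a worker, drop its index, and put $k=\|\zeta\|_1/\lambda$. Measure time in units of $d/k$ iterations. Coordinate $j$ has height and speed
$$h_j=\operatorname{sign}(\zeta_j)\,e_j/\lambda,\qquad c_j=d|\zeta_j|/\|\zeta\|_1.$$
The speeds average to one. They take at most $|\mathcal C|$ values, all in $[1/R,R]$, where $R=\max\mathcal C/\min\mathcal C$.

Consider any window of length $M$, relabelled $[0,M]$. The transmissions of a coordinate divide the window into *cycles*. A cycle is *complete* if it lies between two transmissions. Its *deviation* is the largest absolute partial sum of $(g_{tj}-\zeta_j)/\lambda$, summed from its start. Within a cycle, the height equals its starting value plus $c_j$ times the elapsed time, up to the deviation.

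Let $dD$ be the sum of the squared deviations of all cycles. Call a cycle *$\varepsilon$-regular* if it is complete, its deviation is at most $\varepsilon$, and $|c_j\cdot\text{length}-1|\le\varepsilon$.

**Lemma 2** (Self-organization). *The following hold deterministically, for either compressor.*

*(a) If $k/d$ is small, then $\sum_j(|h_j|-4R)_+^2\le12dD$ at every time in $[2,M]$.*

*(b) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, independent of $M$, with this property. If $k/d$ and $D$ are small enough in terms of $\varepsilon$ and $M$, then the number and the total length of the cycles that are not $\varepsilon$-regular are at most $C_\varepsilon d$.*

*Proof.* For a threshold, $|h_j|<1$. A complete cycle with deviation at most $\varepsilon/2$ is regular. There are at most $2d$ incomplete cycles, and those with such a deviation have length at most $4R$. At most $4dD/\varepsilon^2$ cycles have a larger deviation. This proves the lemma for thresholds, so consider Top-$k$.

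*Step 1: heights and lengths.* An interval of length $2$ contains at least $3d/2$ transmissions. At least $d/2$ of them end a cycle that began in the interval, and one of these cycles has deviation at most $\sqrt{2D}$. By greedy selection, just after that transmission,
$$\max_j|h_j|\le2R+\sqrt{2D}.\tag{8}$$
At any time in $[2,M]$, therefore, $|h_j|$ is at most $4R+\sqrt{2D}$ plus twice the deviation of its current cycle. This gives (a).

For (b), it suffices to take any sequence of runs with $k/d\to0$ and $D\to0$, and to prove the bound along a subsequence with a constant depending only on $\varepsilon$ and $\mathcal C$.

Call a cycle *clean* if its deviation is at most $D^{1/4}$. Only $o(d)$ cycles are not clean. Applying (8) near both ends of a clean cycle shows that its length is eventually at most $\Lambda=4R^2+5$. We may assume that $I=(\Lambda,M-\Lambda)$ is nonempty, since otherwise (b) is trivial.

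*Step 2: the limit.* Group the coordinates by speed. Pass to a subsequence along which class $a$ has limiting speed $c_a$ and limiting proportion $w_a$. Then $\sum_ac_aw_a=1$.

Give each transmission mass $1/d$. Along a further subsequence, the transmission times of class $a$ converge to a measure $\phi_a(t)\,dt$, where $\sum_a\phi_a=1$. Likewise, the (start, end) pairs of its clean complete cycles converge to a measure $\Gamma_a$ on $\{u\le t\le u+\Lambda\}$.

Both marginals of $\Gamma_a$ are at most $\phi_a\,dt$. The first equals it on $[0,M-\Lambda)$, and the second equals it on $(\Lambda,M]$. Counting coordinates gives
$$\Gamma_a\{(u,t):u<v<t\}=w_a\qquad(v\in I).\tag{9}$$
Greedy selection gives
$$c_b(t-u')\le c_a(t-u)\quad\text{if }(u,t)\in\operatorname{supp}\Gamma_a,\ (u',t')\in\operatorname{supp}\Gamma_b,\ t<t'.\tag{10}$$
This is trivial if $u'\ge t$. Otherwise, approximate both pairs by clean cycles and compare the heights when the first one ends.

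For $w_a>0$ and $t\in I$, define the oldest birth time and the cutoff by
$$\beta_a(t)=\inf\{u':(u',t')\in\operatorname{supp}\Gamma_a,\ t'>t\},\qquad\theta(t)=\max_ac_a(t-\beta_a(t)).$$
Each $\beta_a$ is nondecreasing, and $t-\Lambda\le\beta_a(t)<t$. Hence $0<\theta\le R\Lambda$, and $\theta(t)-Rt$ is nonincreasing. We can therefore write $d\theta=\theta'\,dt-d\sigma$ with a nonnegative singular measure $\sigma$.

If $w_a=0$, then (9) forces $u=t$ at every support point with $t\in I$. This contradicts (10) and $\theta>0$. Such classes have $\phi_a=0$ on $I$, and we discard them.

With $a=b$, (10) says that each class is served in order of birth. So $u=\beta_a(t)$ at every support point for which $\beta_a$ is continuous at $t\in I$. It follows that $\beta_a$ maps the measure $\phi_a\,dt$ on $(t_0,t_1]\subset I$ to the same measure on $(\beta_a(t_0),\beta_a(t_1)]$.

By (10) and the chain rule, for $\phi_a\,dt$-almost every $t\in I$,
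$$\theta(t)=c_a(t-\beta_a(t)),\qquad\frac{\phi_a(t)}{\phi_a(\beta_a(t))}=\beta_a'(t)=1-\frac{\theta'(t)}{c_a}.\tag{11}$$
The chain rule applies because $\beta_a$ preserves the measure, so the primitive of $\phi_a$ has a positive derivative at $\beta_a(t)$ for almost every such $t$. The last equality holds because $\theta-c_a(t-\beta_a)$ is nonnegative and vanishes at $t$.

*Step 3: entropy.* Define
$$\mathcal H(t)=\sum_ac_a\int_{\beta_a(t)}^t\phi_a\log\phi_a,\qquad\psi(z)=-z-\log(1-z).$$
Since $0\le\phi_a\le1$, the function $\mathcal H$ is bounded independently of $M$. Also $\psi(z)\ge\frac14\min(z^2,|z|)$ for $z<1$.

Take logarithms in the second identity of (11), multiply by $c_a\phi_a$, integrate, and sum over $a$. Because $\sum_a\phi_a=1$, the linear terms add up to $-\int\theta'$. At continuity points $t_0<t_1$ of $\theta$, this gives
$$\sigma\big((t_0,t_1]\big)+\int_{t_0}^{t_1}\sum_ac_a\phi_a\,\psi(\theta'/c_a)\,dt=(\mathcal H+\theta)(t_0)-(\mathcal H+\theta)(t_1).$$
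Consequently, with $C$ independent of $M$,
$$\sigma(I)+\int_I\min(\theta'^2,|\theta'|)\,dt\le C.\tag{12}$$

*Step 4: the value of the cutoff.* Integrate (9) over an interval $I'\subset I$, multiply by $c_a$, and sum over $a$. By (11),
$$|I'|=\int_{I'}\theta\,dt+O(1),$$
where the error comes from cycles crossing an endpoint. So $\theta$ has mean $1+O(1/Q)$ on every interval of length $Q$.

Divide $I$ into such intervals, with $Q$ large in terms of $\varepsilon$. By (12), $\theta$ oscillates by more than $\varepsilon/4$ on only $O_\varepsilon(1)$ of them. Hence $|\theta-1|\le\varepsilon/2$ outside a set of measure $O_\varepsilon(1)$. By (11) and weak convergence, only $O_\varepsilon(d)$ clean complete cycles are irregular.

These cycles and the clean incomplete ones each have length at most $\Lambda$. The remaining cycles have number and total length $o(d)$. ∎

**Lemma 3** (Sawtooth approximation). *Fix $Q$ and put $N=\lceil Q/\delta\rceil$. For each starting iteration $t$, there are random phases $\vartheta_{ij}$ such that the sawtooth waves*
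$$\hat e^i_{u,j}=\lambda_i\operatorname{sign}(\zeta_{ij})\,\{\vartheta_{ij}+\omega_{ij}\delta u\}$$
*satisfy $\mathsf A\big[\frac1N\sum_{u<N}\|e^i_{t+u}-\hat e^i_u\|^2\big]=o(d/\delta^2)$. Here $\{\cdot\}$ is the fractional part.*

*Proof.* First, $\mathsf A[D]\to0$ for every fixed $M$. Indeed, by Cauchy–Schwarz, the terms $\nabla f_i(x_t)-\zeta_i$ contribute $O(M^2\mathsf A\|y\|^2/d)=o(1)$. The cycle to which an iteration belongs is known before its noise is drawn. Doob's inequality, summed over cycles, therefore bounds the contribution of the noise by $O(Ms^2\delta)$.

Choose each phase optimally among the multiples of $\delta$ in $[0,1]$. Since $\mathsf A$ is shift invariant, we may first average over the starting points whose blocks lie in $[2,M]$.

Suppose that a block meets only $\varepsilon$-regular cycles of coordinate $j$. Then the mean squared error in that coordinate is $\lambda_i^2(O_Q(\varepsilon)+o(1))$. By Lemma 2(b) and $\mathsf A[D]\to0$, the other (start, coordinate) pairs form an average fraction $O_{\varepsilon,Q}(1/M)+o(1)$. By Lemma 2(a), their contribution, divided by $d\lambda_i^2$, is at most a constant times this fraction plus $O(\mathsf A[D])$.

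Let $\delta\to0$, then $M\to\infty$, then $\varepsilon\to0$. ∎

*Proof of Theorem 1(a).* A regular cycle ends with a transmitted magnitude in $[(1-2\varepsilon)\lambda,(1+2\varepsilon)\lambda]$. When Lemma 2(b) applies, the window contains $Md(1+O(\varepsilon))+O_\varepsilon(d)$ transmissions, of which all but $O_\varepsilon(d)$ end regular cycles.

In every case the count is $O(d(M+1+D))$. For a threshold, this is because a complete cycle has length at least $1/(2R)$ or deviation at least $1/2$. Taking the same three limits proves (a).

*Proof of Theorem 1(b).* Put $\hat r_u=\sum_ip_i(\hat e_u^i-m_i)$ and $\operatorname{saw}(z)=\{z\}-\frac12$. Then
$$\hat r_{u,j}=\sum_i\pm p_i\lambda_i\operatorname{saw}(\vartheta_{ij}+\omega_{ij}\delta u).$$
As $\delta\to0$, block means converge to integral means over $[0,Q]$, uniformly in the phases. Each wave has mean $O(1/Q)$ and mean square $1/12+O(1/Q)$.

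By Weyl's equidistribution theorem, the product of two waves with irrational frequency ratio has mean tending to zero as $Q\to\infty$, uniformly in the phases. Only finitely many frequencies occur. Lemma 3 therefore gives
$$\mathsf A\|r\|^2\sim\frac d{12}\sum_ip_i^2\lambda_i^2.\tag{13}$$

It remains to show that $\tilde y$ is negligible. Telescoping $\|\tilde y\|^2$ gives
$$2\mathsf A\langle\tilde y,\nabla f(x)\rangle=\gamma\mathsf A\|G\|^2=o(\Theta^2).\tag{14}$$
We measure the following errors in root mean square under $\mathsf A$ and the block average. Within a block, $\tilde y$ moves by $O(\gamma N\Theta+\gamma s\sqrt{Nd})=o(\Theta)$. Hence
$$x_{t+u}=x^*+\tilde y_t+\gamma\hat r_u+o(\Theta).$$
Expand $\nabla f$ at $x^*+\tilde y_t$. The linear term has block mean $O(\Theta/Q)+o(\Theta)$. The remainder is at most $\rho\gamma^2\|\hat r_u\|_\infty\|\hat r_u\|=o(\Theta)$. So (14) and strong convexity give
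$$\mu\mathsf A\|\tilde y\|^2\le\mathsf A\langle\tilde y,\nabla f(x^*+\tilde y)\rangle\le O(\Theta^2/Q)+o(\Theta^2).$$
Since $Q$ is arbitrary, $y=\gamma r+o(\Theta)$. Together with (13), this proves (3).

The same approximations show that $\mathsf A[f-f^*]$ equals the average of $\frac{\gamma^2}2\hat r^\top H\hat r$, up to $o(\Theta^2)$. Under either additional hypothesis the off-diagonal terms vanish in the limit, which gives the formula for the loss.

*Proof of Theorem 1(c).* Only (13) changes. For each $j$, group the commensurable frequencies. Different groups are asymptotically orthogonal. Within a group, the frequencies are distinct positive integer multiples $N_i$ of one number.

The series $\operatorname{saw}(z)=-\sum_{m\ge1}\sin(2\pi mz)/(\pi m)$ shows that, for any phases, the mean product of two such waves has magnitude at most $\gcd(N_i,N_{i'})^2/(12N_iN_{i'})$. By [15, Theorem 2], for at most $n$ distinct positive integers, the matrix with entries $\gcd(N_i,N_{i'})^2/(N_iN_{i'})$ has spectral norm $O((\log\log(n+2))^2)$. This proves (c). ∎

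### B. Proof of Theorem 2

Let $T_x$ be the transition kernel of $\mathbf e=(e^1,\dots,e^n)$ with the model held at $x$, and let $T=T_{x^*}$.

We use Harris' theorem in the following form [16]. Suppose that $W\ge1$, that $TW\le\kappa W+b$ with $\kappa<1$, and that on each sublevel set of $W$ the transition laws dominate a common nonzero measure. Then $T$ has a unique stationary law $\pi$, and $|T^tF-\pi F|\le C\kappa_1^tW$ for some $\kappa_1<1$ whenever $|F|\le W$.

Assumption 4 gives the drift condition for $W=1+\sum_i\|e^i\|^m$. For bounded $\mathbf e$, the density of $\mathbf e+\mathbf g$ is bounded below on the unit ball, which gives the common measure. Thus $\pi=\bigotimes_i\pi_i$.

For every polynomially bounded $F$, the function $U=\sum_{t\ge0}(T^tF-\pi F)$ is polynomially bounded and solves $U-TU=F-\pi F$. Assumption 3 gives
$$T_xU=TU+(\dot TU)\,y+O\big(\|y\|^2\operatorname{poly}(\|\mathbf e\|,\|y\|)\big),\tag{15}$$
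with $\dot TU$ polynomially bounded. We now use the stationary means $m_i$ in (2).

**Lemma 4.** *For every even $m$ and small enough $\gamma$, the $m$-th moments of $\mathbf e_t$ and $y_t$ are bounded in $t$. Moreover, $\mathsf A\|\mathbf e\|^m=O(1)$ and $\mathsf A\|y\|^m+\mathsf A\|\tilde y\|^m=O(\gamma^{m/2})$.*

*Proof.* Let $Y=\mathbb E\|\tilde y/\sqrt\gamma\|^m$ and $E=\sum_i\mathbb E\|e^i\|^m$. For centered noise, Taylor's formula and Young's inequality give $\mathbb E\|w-\sqrt\gamma\,\xi\|^m\le(1+\gamma\mu/2)\|w\|^m+C\gamma$. Combining this with (7) and Assumption 4 yields
$$Y^+\le(1-\gamma\mu/2)Y+C\gamma(1+\gamma^{m/2}E),\qquad E^+\le\kappa E+C(1+\gamma^{m/2}Y+\gamma^mE)$$
for some $\kappa<1$. So the increment of $Y/\gamma+E$ is at most $C-c_0(Y+E)$. ∎

**Lemma 5** (Decoupling). *If $F$ is polynomially bounded and $h$ is a monomial of degree $l\ge0$, then*
$$\mathsf A[F(\mathbf e)h(y)]=\pi(F)\,\mathsf A[h(y)]+O(\gamma^{(l+1)/2}).$$
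*Any factor of $y$ may be replaced by $\tilde y$.*

*Proof.* Telescoping $U(\mathbf e)h(\tilde y)$ gives
$$\mathsf A[(U-TU)h(\tilde y)]=\mathsf A[(T_xU-TU)h(\tilde y)]+\mathsf A\big[U(\mathbf e^+)(h(\tilde y^+)-h(\tilde y))\big].\tag{16}$$
By (2), (15), Lemma 4 and Hölder's inequality, both terms on the right are $O(\gamma^{(l+1)/2})$. Exchanging $y$ and $\tilde y$ costs the same order. ∎

*Proof of Theorem 2.* Telescoping $\tilde y\tilde y^\top$ gives
$$H\mathsf A[yy^\top]+\mathsf A[yy^\top]H=\gamma\Sigma+O(\gamma^{3/2}).$$
Telescoping $\tilde y$ gives $\mathsf A[\nabla f]=0$. Hence
$$\mathsf A[yy^\top]=\gamma\Omega+O(\gamma^{3/2}),\qquad\mathsf A[y]=-\tfrac\gamma2H^{-1}\nabla^3f(x^*)[\Omega]+O(\gamma^{3/2}).\tag{17}$$
The leading terms do not depend on the compressors.

Let $u_i$ solve the Poisson equation for $e^i-m_i$. By definition, $J_i=\pi(\dot Tu_i)$ and $K_i=\mathbb E_\pi[u_i(e_1^i)(\xi_0^i)^\top]$. Apply (16) entrywise with $U=\sum_ip_iu_i$ and $h=\tilde y^\top$.

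By (15), Lemma 5 and (17), the first term on the right is $\gamma\sum_ip_iJ_i\Omega+O(\gamma^{3/2})$. The second is $-\gamma\mathsf A[U(\mathbf e^+)G^\top]$. Given the past, $u_i(e^{i+})$ is independent of the other workers' noise. So Assumption 3 and Lemma 5 make this term $-\gamma\sum_ip_i^2K_i+O(\gamma^{3/2})$.

Lemma 5 also gives $\mathsf A[rr^\top]=\sum_ip_i^2V_i+O(\sqrt\gamma)$. Since $y=\tilde y+\gamma r$,
$$\mathsf A[ry^\top]=\gamma\sum_i\big(p_i^2(V_i-K_i)+p_iJ_i\Omega\big)+O(\gamma^{3/2}).\tag{18}$$

Assumption 3 implies that $f$ is $C^5$ near $x^*$. The map $\varphi\mapsto\langle\nabla\varphi,Hy\rangle$ is invertible on homogeneous polynomials of each positive degree, since its eigenvalues are sums of eigenvalues of $H$. Solving degree by degree gives a quartic $\varphi=\frac14\|y\|^2+\varphi_3+\varphi_4$ with
$$\langle\nabla\varphi(y),\nabla f(x)\rangle=f(x)-f^*+O(\|y\|^5).$$
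Expand the identity $\mathsf A[\varphi(y-\gamma r-\gamma G)-\varphi(y-\gamma r)]=0$ about $y$, and divide by $\gamma$:
$$\begin{aligned}\mathsf A[f-f^*]={}&\gamma\,\mathsf A\big[\nabla^2\varphi(y)[r,\nabla f]\big]+\frac\gamma2\mathsf A\big[\nabla^2\varphi(y)[G,G]\big]\\&-\frac{\gamma^2}6\mathsf A\big[\nabla^3\varphi(0)[(r+G)^{\otimes3}-r^{\otimes3}]\big]+O(\gamma^{5/2}).\end{aligned}$$
We treat the three terms in turn.

- By Lemma 5 with $l=2$ and $\pi(r)=0$, the first term is $\frac\gamma2\operatorname{tr}(H\mathsf A[ry^\top])+O(\gamma^{5/2})$. By (18), this equals $\gamma^2\sum_i\mathcal P_i+O(\gamma^{5/2})$.
- In the second term, the conditional expectation is a polynomially bounded function of $x$ alone, and is $C^3$ near $x^*$. By (17), this term is independent of the compressors up to $O(\gamma^{5/2})$.
- In the third term, the products containing $r$ have average $O(\sqrt\gamma)$, because $\pi(r)=0$ and $G$ has conditional mean $O(\|y\|)$. The average of $G^{\otimes3}$ is its mean at $x^*$ plus $O(\sqrt\gamma)$.

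The identity compressor has $\mathcal P_i=0$. Subtracting its expansion proves the theorem. ∎

### C. Proof of Theorems 3 and 4

Let $S_t=\zeta t+W_t$, where $W$ is a random walk from zero with $N(0,s^2)$ steps. Let $\tau$ be the first time that $|S_t|\ge\lambda$. Write $\langle X\rangle=\mathbb E\sum_{t<\tau}X_t/\mathbb E\tau$, and put $m=\langle S\rangle$ and $z=\zeta\lambda/s^2$.

**Lemma 6.** *As $(|\zeta|+s)/\lambda\to0$, uniformly in $z$,*
$$\frac1{\mathbb E\tau}\sim\frac{s^2}{\lambda^2}z\coth z,\qquad\frac{\langle(S-m)^2\rangle}{\lambda^2}=\frac{1+\chi(z)}{12}+o(1),\qquad\frac{\langle(S-m)W\rangle}{\lambda^2}=\frac{\chi(z)}6+o(1).$$

*Proof.* By symmetry and subsequences, assume that $z$ converges in $[0,\infty]$. Divide heights by $\lambda$.

If $z\to\infty$, use the time unit $\lambda/\zeta$. The walk converges to $t\mapsto t$, and $W$ converges to zero. If $z$ stays bounded, use the time unit $\lambda^2/s^2$. By Donsker's theorem, the walk converges to $X_t=zt+B_t$, with $B$ a standard Brownian motion.

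In either scaling, the walk exits within a fixed time with probability bounded below, from any starting point. So the rescaled exit times have uniformly exponential tails, and all the expectations converge. This settles the case $z\to\infty$.

For the Brownian limit, $\mathbb P(X_\tau=\pm1)=e^{\pm z}/(2\cosh z)$. Itô's formula for $X$, $X^2$ and $X^3$ gives
$$\mathbb E\tau=\frac{\tanh z}z,\qquad m=\frac12\Big(\coth z-\frac1z\Big),\qquad\langle X^2\rangle=\frac13-\frac mz,$$
with the values at $z=0$ given by continuity. Hence the variance is $(1+\chi)/12$.

Finally, differentiate $\mathbb E_z\int_0^\tau(X_t-m(z))\,dt=0$ in $z$, using the Girsanov density $e^{zX_t-z^2t/2}$. This gives $\langle(X-m)B\rangle=m'(z)=\chi/6$. ∎

*Proof of Theorem 4.* The coordinates of the frozen chain are independent, so $V_i$ and $K_i$ are diagonal. Each coordinate regenerates at every transmission. Its traffic is therefore $1/\mathbb E\tau$, and its variance is $\langle(S-m)^2\rangle$.

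By optional stopping, the Poisson solution satisfies $u(e)-u(0)=\mathbb E_e\sum_{t<\tau}(S_t-m)$. Summing over one cycle gives
$$K\,\mathbb E\tau=\mathbb E\sum_{t<\tau}\xi_t\sum_{t<t'<\tau}(S_{t'}-m)=\mathbb E\sum_{t'<\tau}(S_{t'}-m)W_{t'}.$$
By Lemma 6, $K/\lambda^2=\chi/6+o(1)$ and $(V-K)/\lambda^2=(1-\chi)/12+o(1)$. Substitute these into (6). ∎

*Proof of Theorem 3.* Drop the worker index. By uniqueness, the stationary law is invariant under sign changes and permutations. So $m=0$ and $V=\nu s^2I$ for some $\nu$.

Selection depends only on magnitudes. By induction, $e_t$ remains sign-symmetric conditionally on the messages $\Delta_0,\dots,\Delta_{t-1}$. Since $\sum_{u<t}\xi_u=e_t-e_0+\sum_{u<t}\Delta_u$, we obtain
$$K=\lim_{t\to\infty}\mathbb E\Big[e_t\sum_{u<t}\xi_u^\top\Big]=V.$$
The formula for $\mathcal P_i$ now follows from (6).

For each coordinate, stationarity of the second and fourth moments gives $\mathbb E\Delta_j^2=s^2$ and $\mathbb E\Delta_j^4=(6\nu+3)s^4$. Cauchy–Schwarz gives $(\mathbb E\Delta_j^2)^2\le\delta\,\mathbb E\Delta_j^4$, which is the lower bound on $\nu$. For Random-$k$, $\nu=(1-\delta)(\nu+1)$. For a threshold, use Lemma 6 with $z=0$.

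It remains to bound $\nu$ from above for Top-$k$. This compressor removes at least a fraction $\delta$ of the sum of squares and of the sum of fourth powers. Hence $\nu\le1/\delta-1$ and $\mathbb Ee_j^4\le6s^4/\delta^2$.

Fix $\varepsilon\in(0,1/2)$ and put $\lambda=(1-\varepsilon)s/\sqrt\delta$. Consider an initially empty system in which $k$ particles are born at zero in each iteration. They take independent $N(0,s^2)$ steps and die on reaching magnitude $\lambda$.

By Lemma 6, the mean population increases to $k\,\mathbb E\tau=((1-\varepsilon)^2+o(1))d$. It is within $o(d)$ of this value after $d^2$ iterations, since $d\ge1/\delta$. The population is a sum of independent indicators. By Chernoff's bound, it stays at most $d$ throughout these iterations with probability $1-o(1)$.

As long as it does, we can match the particles to distinct coordinates of the stationary Top-$k$ chain, with each coordinate no larger in magnitude than its particle:

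- The law of $|a+\xi|$ increases stochastically with $|a|$, so the Gaussian steps can be coupled to preserve the order.
- There are at most $d-k$ surviving particles. They can be rematched to the $d-k$ smallest coordinates, which Top-$k$ retains.
- The newborn particles are matched to the $k$ coordinates just reset to zero.

At the final iteration, Lemma 6 shows that the matched coordinates contribute at most $(1+o(1))d\lambda^2/6$ to $\mathbb E\|e\|^2$. If the coupling has failed, count every coordinate as unmatched. The expected number of unmatched coordinates is at most $(2\varepsilon+o(1))d$. By Cauchy–Schwarz and the fourth-moment bound, they contribute $O(\sqrt\varepsilon)\,ds^2/\delta$.

Thus $\limsup\delta\nu\le1/6+O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
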